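# On the Memory of Order-Invariant Recurrent Networks and its Implications for Set Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions of sets are commonly modeled either by summing features of the elements, as in Deep Sets, or by a recurrent network (RNN) whose output is meant not to depend on the reading order. Both pass the whole set through one vector. We settle whether recurrence allows this vector to be shorter. We first prove that an order-invariant RNN with analytic cells and a $d$-dimensional state is exactly a Deep Set of latent dimension $d$. This holds for sets of any size $n>4d$, once an arbitrarily small part of the input domain is removed. On the whole domain the answer reverses, even for approximation. A two-dimensional RNN on planar inputs forces latent dimension $2n$, the largest possible value, and a five-dimensional ReLU RNN on scalars forces latent dimension at least $n-2$. Finally, we show that exact invariance is costly for analytic RNNs: a function that they approximate arbitrarily well with five state coordinates requires $\Omega(\sqrt n)$ coordinates once invariance is enforced.

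## 1 Introduction

Deep Sets (Zaheer et al., 2017) represent a function of a multiset as $\rho(\sum_i\phi(x_i))$. This form underlies many models for point clouds and graphs. A standard alternative is to feed the elements to an RNN (Hamilton et al., 2017; Murphy et al., 2019), often with a penalty that pushes the network towards order invariance (Cohen-Karlik et al., 2020; Ong and Veličković, 2022).

The basic resource of either model is the dimension of the vector that summarizes the set. For Deep Sets it is a known bottleneck: on $n$ scalars, latent dimension $n$ is necessary and sufficient for universality (Wagstaff et al., 2019, 2022). An RNN may replace addition by any update that respects invariance. Does this freedom remove the bottleneck?

The known examples do not decide the matter. The parity example of Cohen-Karlik et al. (2020) separates the models in the number of neurons, but has latent dimension one. The maximum has a one-dimensional ReLU recurrence and needs latent dimension $n$ for exact representation (Wagstaff et al., 2019), but log-sum-exp approximates it in dimension one. To our knowledge, neither a general simulation with dimension independent of $n$ nor an unbounded separation for approximation was known.

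Our contributions are as follows.

- We prove that every order-invariant analytic RNN is a Deep Set of the same dimension outside an arbitrarily small set of inputs, provided $n>4d$. For invertible cells with invariant states, no inputs need to be removed.
- We show that on the whole domain, RNNs of constant dimension can force latent dimension linear in $n$, even for approximation. The bound is exact for planar inputs and within an additive two for scalars.
- We show that a nearly invariant analytic RNN can be far from every exactly invariant analytic RNN of dimension at most $\sqrt n/6$.

## 2 Related Work

**The latent dimension of sum pooling** was studied by Zaheer et al. (2017) and Wagstaff et al. (2019). Wagstaff et al. (2022) used the Borsuk–Ulam theorem to extend the lower bound to approximation, with a hard function defined by sorting. Amir et al. (2023) give upper bounds for vector inputs, and Zweig and Bruna (2022) separate pooling over elements from pooling over pairs. These works do not ask which functions have small recurrent implementations.

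**Symmetric sequential computation** has been related to aggregation in other settings. In one dimension, continuous, strictly monotone associative operations are conjugate to addition (Aczél, 1966). Feldman et al. (2010) turn symmetric streaming algorithms into mergeable ones, and Li et al. (2014) turn streaming algorithms that support deletions into linear sketches. The last two results count bits. Our main simulation counts real coordinates and assumes no deletions, merge operation or invertibility.

**Several of our techniques** have earlier sources. Bounding a real-valued bottleneck by the rank of derivatives goes back to Abelson (1980), and our rank stabilization resembles flat extension of moment matrices (Curto and Fialkow, 1996). The planar separation applies the theorem of Hobby and Rice (1965), with the proof of Pinkus (1976). The scalar separation combines the Bergman fan of a matroid (Ardila and Klivans, 2006), maximum-volume bases (Awerbuch and Kleinberg, 2004), and the sign-rank of projective planes (Forster et al., 2001).

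## 3 Definitions and Preliminaries

Inputs lie in a closed cube $X\subset\mathbb R^m$. A function on $X^n$ is *symmetric* if it is unchanged by permuting its $n$ arguments. Outputs may be vectors. The *error* of a model is its largest Euclidean distance from the target over $X^n$.

### 3.1 RNNs

An RNN of dimension $d$ consists of an initial state $h_0\in\mathbb R^d$, continuous cells $F_t:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$, and a continuous readout $g$. It computes
$$h_t=F_t(h_{t-1},x_t),\qquad f(x_1,\dots,x_n)=g(h_n).$$
We write $H_t(x_1,\dots,x_t)=h_t$. The RNN is *invariant at length $n$* if $f$ is symmetric on $X^n$. Its states may still depend on the order.

The RNN is *analytic* if its cells and readout are real analytic. This covers LSTMs, GRUs and cells of any size built from sums, products, tanh, sigmoid or GELU. It is a *ReLU RNN* if its cells and readout are ReLU networks.

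### 3.2 Deep Sets

A Deep Set of latent dimension $N$ is a function
$$\rho(\Phi(x)),\qquad \Phi(x)=\sum_{i=1}^n\phi(x_i),$$
where $\phi:X\to\mathbb R^N$ and $\rho$ are continuous. The first $n$ power sums determine a multiset of $n$ real or complex numbers. Hence every continuous symmetric function is a Deep Set with $N=n$ when $m=1$, and with $N=2n$ when $m=2$.

**Remark 1.** We count dimensions and do not restrict the size of $F_t$, $g$, $\phi$ or $\rho$. All our example RNNs use the same cell at every step.

**Remark 2.** Exact representation on $K^n$ remains a strong requirement when $K$ has nonempty interior. For instance, the maximum needs latent dimension $n$ on any interval (Wagstaff et al., 2019).

## 4 Primary Results

### 4.1 Equivalence Results

**Theorem 4.1.** *Let an analytic RNN of dimension $d$ be invariant at some length $n>4d$, with output $f$. For every $\delta>0$ there are a finite union of closed cubes $K\subset X$ with $\operatorname{vol}(K)\ge(1-\delta)\operatorname{vol}(X)$, and a Deep Set of latent dimension $d$ that equals $f$ on $K^n$.*

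*Proof Sketch.* Fix the first $t$ inputs and let the others vary. The gradients of $f$ in the first $t$ inputs span at most $d$ dimensions, because these inputs act only through $h_t$. By symmetry, this holds for any $t$ inputs. The dimensions stabilize as $t$ grows, which forces
$$\nabla_{x_i}f_j(x)=M(x_i)\,e_j(x)\quad\text{for all } i.$$
Here $M$ has at most $d$ columns and depends on a single input. We show that its columns are gradients, away from a null set where $M$ may have poles. Their primitives are the features $\phi$.

This makes $f$ locally a function of $\Phi$ wherever $D\Phi$ has full rank. The rank can drop, for example at repeated elements. There we pass to complex inputs, where any $2d$ elements can absorb a small change in the sum. Finally, the constants of integration record how many elements lie in each cube. The full proof is in Appendix C. ∎

The dimension $d$ is optimal. If $f(x)=\sum_i x_i$ and $m=d$, then $\phi$ must be injective on a $d$-dimensional cube. By Remark 2, the theorem is false for ReLU cells.

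**Theorem 4.2.** *Let an analytic RNN of dimension $d$ use one cell $F$ at every step. Suppose that $F(\cdot,x)$ is injective with invertible Jacobian for every $x\in X$, and that every $H_n$ is symmetric. Then there is one analytic $\phi:X\to\mathbb R^d$ such that, for every $n$, $H_n=\rho_n\circ\Phi$ on all of $X^n$ with $\rho_n$ continuous.*

*Proof Sketch.* Invertibility removes the poles of $M$. Given two inputs with the same sum, append many auxiliary elements to both. We can deform one input into the other while these elements keep the sum constant and return to their starting positions. The final states therefore agree, and injectivity cancels the auxiliary elements. See Appendix C.3. ∎

### 4.2 Separation Results

Without invertibility, the inputs removed in Theorem 4.1 can account for the largest possible gap.

**Theorem 4.3.** *Identify $X=[-1,1]^2$ with a square in $\mathbb C$. The product $z_1\cdots z_n$ is computed by an invariant analytic RNN of dimension $2$. Every Deep Set of latent dimension less than $2n$ has error at least $1$ on it.*

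*Proof.* The RNN has $h_0=1$ and $F(h,z)=hz$. For the lower bound, pad $\phi$ with zeros so that $N=2n-1$, and put $c(t)=(\phi(e^{2\pi it}),t)\in\mathbb R^{2n}$. For $u\in S^{2n}$, let $t_0=0$ and $t_j=u_1^2+\dots+u_j^2$. The map
$$u\mapsto\sum_{j=1}^{2n+1}\operatorname{sign}(u_j)\,\big(c(t_j)-c(t_{j-1})\big)$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem.

At this zero, the intervals of either sign carry half of the total increment $c(1)-c(0)=(0,1)$. One sign has at most $n$ intervals. Call them $[a_j,b_j]$, and add intervals of length zero until there are $n$. Then
$$\sum_j\phi(e^{2\pi ia_j})=\sum_j\phi(e^{2\pi ib_j}),\qquad \sum_j(b_j-a_j)=\tfrac12 .$$
The Deep Set has the same output on these two inputs. Their products are opposite points of the unit circle, so one of the two errors is at least $1$. ∎

This argument needs a loop in the input domain. For scalars we use a combinatorial obstruction.

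**Theorem 4.4.** *For every $n\ge4$ there is a ReLU RNN of dimension $5$ on $X=[0,1]$, with symmetric states at all lengths, whose output $f^\star:X^n\to[0,1]$ has the following properties.*

*(a) Every Deep Set with $N\le n-3$ has error at least $\frac12(4n)^{-n}$.*

*(b) Every Deep Set with $N\le\sqrt n/3$ has error at least $\frac12$.*

*Proof Sketch.* Each input names a point of a finite projective plane and gives it a weight. The output is the largest level at which the points of at least that weight are not collinear. The RNN only needs to keep one point, one line and three weights.

A Deep Set assigns a curve in $\mathbb R^N$ to each point. The plane has large sign-rank, so there is a line $\ell$ and a point $p\notin\ell$ whose curve is not much larger, in any direction, than the curves on $\ell$. Elements on $\ell$ can then cancel a change in the weight of $p$. The sum stays fixed while the target changes. See Appendix D. ∎

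Combining this construction with the structure behind Theorem 4.1 gives a separation among RNNs themselves.

**Theorem 4.5.** *For every $\varepsilon>0$, some analytic RNN of dimension $5$ has error less than $\varepsilon$ on $f^\star$. Every analytic RNN that is invariant at length $n$ and has dimension $d\le\sqrt n/6$ has error at least $\frac12$.*

*Proof Sketch.* For scalar inputs the poles of $M$ are isolated. A small shift of the input interval into the complex plane avoids them. The invariant RNN is then constant on connected subsets of the level sets of a sum with at most $2d$ real coordinates. The proof of Theorem 4.4(b) supplies such a subset on which $f^\star$ takes both values $0$ and $1$. See Appendix D.2. ∎

## 5 Implications

**Q1. Do other common pooling operators close the gap?** They do not. For fixed $n$, the function $\beta^{-1}\log\sum_i e^{\beta\psi(x_i)}$ converges uniformly to $\max_i\psi(x_i)$ as $\beta\to\infty$. So a continuous readout of $N$ sums, means, maxima and minima is a uniform limit of Deep Sets of latent dimension $N$. Theorems 4.3 and 4.4 apply to it unchanged. Softmax pooling with fixed queries is a ratio of sums, and is covered at the cost of one more coordinate per head.

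**Q2. Is it harmless to drive an invariance penalty to zero?** Consider the penalty $\mathbb E\,|f(x)-f(\pi x)|^2$, with $x$ uniform on $X^n$ and $\pi$ a uniform permutation. On the target $f^\star$, five-dimensional analytic RNNs make both the penalty and the error arbitrarily small. A penalty of exactly zero implies invariance. By Theorem 4.5, it then forces error at least $\frac12$ in every dimension up to $\sqrt n/6$.

## 6 Discussion and Final Remarks

Our results concern dimension and exact or uniform accuracy. They do not bound the size or conditioning of the Deep Set in Theorem 4.1, and they do not address training. For constant error on $f^\star$, we leave a gap between the lower bounds of order $\sqrt n$ and the upper bound $n$.

**Take-Home Messages.** An exactly invariant analytic recurrence is sum pooling of the same dimension on almost all of its domain. Singular inputs or ReLU cells can nevertheless let a constant-size state do the work of a latent vector that grows linearly with the set. Analytic networks can inherit the advantage of ReLU cells, but in general only by giving up exact invariance.

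## A Roadmap

Appendix B fixes notation and states the results that we cite. Appendix C proves Theorems 4.1 and 4.2. Appendix D constructs $f^\star$ and proves Theorems 4.4 and 4.5.

## B Definitions and Cited Results

For a tuple $x$ and an index set $I$, let $x_I$ be the corresponding subtuple. Vectors in $(\mathbb C^m)^t$ consist of $t$ *blocks*, and $\pi_I$ keeps the blocks in $I$.

Let $\Omega\subset\mathbb C^m$ be a convex open neighborhood of $X$. A property holds for *generic* $x\in\Omega^t$ if it holds outside the zero set of a holomorphic function that is not identically zero. The complement of such a zero set is open, dense and connected, and contains almost every point of $X^t$. In particular, a holomorphic function that vanishes on $X^t$, or on a nonempty open set, vanishes identically (the identity theorem).

**(B1) Factorization.** If $f$ and $\Phi$ are continuous on a compact set and $f$ is constant on the level sets of $\Phi$, then $f=\rho\circ\Phi$ with $\rho$ continuous. Indeed, $\Phi$ is a quotient map onto its image, and $\rho$ extends to $\mathbb R^N$ by Tietze's theorem.

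**(B2) Remmert's open mapping theorem** (see Łojasiewicz, 1991). A holomorphic map from an open subset of $\mathbb C^k$ to $\mathbb C^r$ is open if no level set contains a complex submanifold of dimension greater than $k-r$.

**(B3) Browder (1960).** Let $C$ be a compact box and let $T:[0,1]\times C\to C$ be continuous. Then $\{(t,y):T(t,y)=y\}$ has a connected component that meets both $t=0$ and $t=1$.

**(B4) Forster et al. (2001).** Let $B$ be a real $v\times v$ matrix with no zero entries. Every matrix with the same entrywise signs has rank at least $v\min_{ij}|B_{ij}|/\|B\|$, where $\|B\|$ is the spectral norm.

**(B5) Arora et al. (2018).** Every continuous piecewise linear map on $\mathbb R^k$ with finitely many pieces is computed by a ReLU network.

## C Results on Analytic RNNs

### C.1 Simulation by Deep Sets

Let $f$ be as in Theorem 4.1. We may assume that $f$ is not constant. Since $X^n$ is compact, $f$ extends holomorphically to $\Omega^n$ for some convex open $\Omega\supset X$. The extension is symmetric by the identity theorem.

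**Lemma C.1.** *There are an integer $1\le r\le d$, the zero set $Z$ of a nonzero holomorphic function on $\Omega$, and a closed holomorphic $\mathbb C^r$-valued $1$-form $\omega$ on $\Omega\setminus Z$, real on $X\setminus Z$, with the following property. Every $x\in(\Omega\setminus Z)^n$ has a neighborhood, which is a product of balls in $\Omega\setminus Z$, on which*
$$\sum_{i=1}^n\int_{y_i}^{y_i'}\omega=0\quad\Longrightarrow\quad f(y)=f(y').$$
*The integrals are along straight segments.*

*Proof of Theorem 4.1.* The set $Z\cap X$ is closed and null. Choose a finite union of closed cubes $K_0\subset X\setminus Z$ of volume greater than $(1-\delta)\operatorname{vol}(X)$. The neighborhoods of Lemma C.1 cover the compact set $K_0^n$, and this cover has a Lebesgue number. Subdivide and slightly shrink the cubes to obtain pairwise disjoint closed cubes $Q_1,\dots,Q_J$ such that every product of $n$ of them lies in one neighborhood. We can do so while their union $K$ retains the required volume.

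Let $\psi_j$ be a real primitive of $\omega$ on $Q_j$, and let $B$ bound all these primitives. Define
$$\phi(x)=\psi_j(x)+(2nB+1)(n+1)^j\,(1,0,\dots,0)\qquad (x\in Q_j).$$
Pad $\phi$ with zeros to dimension $d$ and extend it continuously to $X$.

Suppose $\Phi(y)=\Phi(y')$ with $y,y'\in K^n$. Let $n_j$ and $n_j'$ count their elements in $Q_j$. The first coordinate gives
$$(2nB+1)\Big|\sum_j(n_j-n_j')(n+1)^j\Big|\le 2nB .$$
The sum is an integer, so it is zero. Uniqueness of expansions in base $n+1$ gives $n_j=n_j'$ for all $j$. Permute $y'$ so that $y_i$ and $y_i'$ lie in the same cube for each $i$. Then $\sum_i\int_{y_i}^{y_i'}\omega=0$, and Lemma C.1 gives $f(y)=f(y')$. The theorem follows from (B1). ∎

### C.2 Technical Lemmas

Let $f_j$ denote the output coordinates. For $s+u\le n$, $x\in\Omega^s$ and $z\in\Omega^{n-s-u}$, define
$$W_u(x;z)=\operatorname{span}\{\nabla_x f_j(x,z,y):\ y\in\Omega^u,\ \text{all } j\}\subset(\mathbb C^m)^s .$$
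Let $R(s,u)$ be the largest dimension of this space. It is attained at generic $(x,z)$, because it is witnessed by a holomorphic minor. Write $V(x)=W_{n-s}(x)$ and $r_s=R(s,n-s)$, with $r_0=0$.

For real arguments, all these gradients lie in the row space of $DH_s(x)$. Hence all their minors of order $d+1$ vanish on real arguments, and therefore identically. Thus $R(s,u)\le d$.

Symmetry gives two inclusions, where $z_{-i}$ omits the block $z_i$:
$$W_u(x;z)\subset W_{u+1}(x;z_{-i}),\qquad \pi_IV(x)\subset V(x_I).\tag{1}$$
In particular, $R(s,u)$ is nondecreasing in $u$.

**Lemma C.2.** *Let $t\le n-d$. For generic $x\in\Omega^t$ and every $I\subset\{1,\dots,t\}$, we have $\pi_IV(x)=V(x_I)$, and this space has dimension $r_{|I|}$.*

*Proof.* We first show that $R(s,d)=r_s$ whenever $s\le n-d$. If $R(s,0)<\dots<R(s,d)$, then $R(s,d)=d$ and the claim follows.

Otherwise $R(s,u)=R(s,u+1)$ for some $u<d$. Take a polydisc of points $(x,z)$ on which $W_u(x;z)$ has dimension $R(s,u)$. There the first inclusion in (1) is an equality for every $i$. So $W_u(x;z)$ does not depend on any $z_i$ within the polydisc. A linear functional that annihilates this space therefore annihilates $\nabla_xf_j(x,z,y)$ for an open set of $z$, and hence for all $z$. Thus $W_u(x;z)=V(x)$ on the polydisc, which gives $R(s,u)=r_s$. Monotonicity gives $R(s,d)=r_s$.

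Now $\pi_IV(x)=W_{n-t}(x_I;x_{I^c})$ and $n-t\ge d$. This space generically has dimension $r_{|I|}$. It is contained in $V(x_I)$, whose dimension is at most $r_{|I|}$, so the two are equal. ∎

The lemma implies $0=r_0\le r_1\le\dots\le r_{d+1}\le d$. From now on, let $s\le d$ be the least index with $r_s=r_{s+1}$, and call this common value $r$. Since $f$ is not constant, $s\ge1$ and $r\ge1$.

**Lemma C.3.** *There are a zero set $Z$ as in Lemma C.1 and a holomorphic map $M:\Omega\setminus Z\to\mathbb C^{m\times r}$, real on $X\setminus Z$, such that:*

*(i) For generic $b\in\Omega^s$, the map $e\mapsto(M(b_1)e,\dots,M(b_s)e)$ is injective. We call such $b$ spanning.*

*(ii) For generic $x\in\Omega^n$, each $\nabla f_j(x)$ equals $(M(x_1)e,\dots,M(x_n)e)$ for some $e\in\mathbb C^r$.*

*(iii) The form $\omega=M(x)^{\top}dx$ is closed.*

*Proof.* **Construction of $M$.** Since $n>4d$, we have $2s+2\le n-d$. For almost every $a\in X^s$, the conclusion of Lemma C.2 holds at $(a,x)$ for generic $x\in\Omega^{s+2}$. Fix such an $a$. Then $\dim V(a)=r$, so some selection $P$ of $r$ coordinates is an isomorphism $V(a)\to\mathbb C^r$.

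For some $w\in\Omega$, the space $V(a,w)$ projects onto $V(a)$. So we can choose $r$ of the gradients defining $V(a,w)$, arranged as the columns of
$$\begin{pmatrix}A(w)\\ C(w)\end{pmatrix},\qquad A(w)\in\mathbb C^{ms\times r},\quad C(w)\in\mathbb C^{m\times r},$$
such that $\Delta(w)=\det PA(w)$ is not identically zero. The arguments $y$ used in these gradients can be chosen real, by the identity theorem. Put
$$Z=\{\Delta=0\},\qquad M(w)=C(w)\,(PA(w))^{-1}.$$
For $w\notin Z$ the columns are independent. They span $V(a,w)$, because $r_{s+1}=r$. Hence
$$(v,v')\in V(a,w)\quad\Longrightarrow\quad v'=M(w)Pv.\tag{2}$$

**Proof of (i) and (ii).** Take generic $x\in\Omega^{s+2}$. By (1) and (2), each vector in $V(a,x)$ has the form $(v,M(x_1)Pv,\dots,M(x_{s+2})Pv)$. By Lemma C.2, $v$ ranges over all of $V(a)$, and dropping $v$ yields $V(x)$. Thus
$$V(x)=\{(M(x_1)e,\dots,M(x_{s+2})e):e\in\mathbb C^r\}.\tag{3}$$
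Its projection to the first $s$ blocks has dimension $r$, which proves (i).

For generic $x\in\Omega^n$, apply (3) to the blocks $1,\dots,s+1,i$ of $\nabla f_j(x)$, for each $i>s+1$. The first $s$ blocks determine $e$, so the same $e$ serves every $i$. This proves (ii).

By (i) and the identity theorem, we also have:
$$\text{if } M(w)e=0\text{ for all $w$ in a nonempty open set, then } e=0.\tag{4}$$

**Proof of (iii).** Work on a polydisc of points $(b,w',w'')\in\Omega^s\times\Omega\times\Omega$ where (3) holds and $b$ is spanning. Let $\theta$ be the sum of the copies of $\omega$ on the $s+2$ blocks. It has constant rank $r$. By (3), $\ker\theta$ consists exactly of the directions that annihilate every function $f_j(\cdot,y)$. Vector fields in $\ker\theta$ are therefore closed under Lie brackets, and
$$d\theta(\xi,\eta)=-\theta([\xi,\eta])=0\qquad(\xi,\eta\in\ker\theta).$$

Fix $b$. The map $\Theta u=\sum_{i\le s}M(b_i)^\top u_i$ is onto $\mathbb C^r$. Let $U'$ be the set of $u$ such that $\Theta u\in\operatorname{im}M(w')^\top$ for some $w'$ in its factor of the polydisc. Define $U''$ in the same way using $w''$. By (4), these images span $\mathbb C^r$. Since $U'$ and $U''$ also contain $\ker\Theta$, each of them spans $(\mathbb C^m)^s$.

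Given $u\in U'$ and $v\in U''$, there is a point $(b,w',w'')$ at which $\ker\theta$ contains vectors $\xi=(u,u',0)$ and $\eta=(v,0,v'')$. The form $d\theta$ is a sum over blocks, and the last two blocks contribute zero. Hence
$$\sum_{i\le s}d\omega_{b_i}(u_i,v_i)=0 .$$
By bilinearity this holds for all $u$ and $v$. So $d\omega$ vanishes at $b_1$. Since $b_1$ ranges over an open set, $d\omega=0$ on $\Omega\setminus Z$. ∎

Near a tuple $x$ of points in $\Omega\setminus Z$, choose a primitive $\phi_i$ of $\omega$ on a ball around each $x_i$, and write $\Phi(y)=\sum_i\phi_i(y_i)$. We use the same notation for subtuples.

**Lemma C.4.** *Every $x\in(\Omega\setminus Z)^{n-s}$ has a neighborhood $U$ such that, if $y,y'\in U$ and $\Phi(y)=\Phi(y')$, then $f(y,z)=f(y',z)$ for all $z\in\Omega^s$.*

*Proof.* Choose a spanning $b$. Near $(x,b)$, the map $\Phi$ on $n$ elements is a submersion. By Lemma C.3(ii) and continuity, each $\nabla f_j$ lies in the row space of $D\Phi$ there. By the implicit function theorem, $f$ is a function of $\Phi$ on some neighborhood $U\times U_b$ of $(x,b)$. So $f(y,z)=f(y',z)$ for all $z\in U_b$. The identity theorem extends this equality to $\Omega^s$. ∎

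**Lemma C.5.** *Let $k\ge2r$ and $x\in(\Omega\setminus Z)^k$. The image under $\Phi$ of every neighborhood of $x$ contains a neighborhood of $\Phi(x)$.*

*Proof.* By (4), the ball around $x_i$ contains $r+1$ points whose values under $\phi_i$ are affinely independent. Take a path in the ball that starts at $x_i$ and visits them. Approximate it by a polynomial path $\gamma_i$ with $\gamma_i(0)=x_i$, closely enough to stay in the ball and preserve affine independence. Then $\psi_i=\phi_i\circ\gamma_i$ is holomorphic on a connected complex neighborhood of $[0,1]$ and lies in no affine hyperplane. By the identity theorem, the values of $\psi_i'$ on any nonempty open set span $\mathbb C^r$.

It suffices to show that $\Psi(t)=\sum_i\psi_i(t_i)$ is open. Suppose a level set contains a complex submanifold of dimension $\nu>k-r$. Locally, this submanifold is a graph over a polydisc in $\nu$ coordinates $(t_i)_{i\in I}$. Differentiating the equation $\Psi=\text{const}$ gives
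$$\psi_i'(t_i)\in\operatorname{span}\{\psi_j'(t_j):j\notin I\}\qquad(i\in I).$$
The right side has dimension at most $k-\nu<r$. However, $\nu\ge r$ and the coordinates in $I$ vary freely. We can choose $r$ of them one at a time so that the vectors $\psi_i'(t_i)$ are independent. This is a contradiction, so (B2) applies. ∎

*Proof of Lemma C.1.* Take $Z$ and $\omega$ from Lemma C.3. Partition the indices into $I,J,L$ with $|I|=|J|=s$. Then $|L|=n-2s\ge2r$. Apply Lemma C.4 at $x_{I\cup L}$ and at $x_{J\cup L}$. Choose balls around the $x_i$ so small that both conclusions hold on their products.

Let $y,y'$ be sufficiently close to $x$, with $\Phi(y)=\Phi(y')$. By Lemma C.5, the product of the balls indexed by $L$ contains a tuple $w$ with
$$\Phi(w)=\Phi(y_L)+\Phi(y_I)-\Phi(y_I').$$
Then also $\Phi(y_J)+\Phi(w)=\Phi(y_J')+\Phi(y_L')$. Symmetry and two applications of Lemma C.4 give
$$f(y_I,y_J,y_L)=f(y_I',y_J,w)=f(y_I',y_J',y_L').\qquad∎$$

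### C.3 Invertible Cells

*Proof of Theorem 4.2.* If $H_1$ is constant, symmetry makes every $H_n$ constant. Otherwise, apply Appendix C.2 to $f=H_n$ for each $n>4d$.

The cell Jacobians are invertible, so for $x\in X^t$ the space $V(x)$ is the complex row space of $DH_t(x)$. Thus $s$ and $r$ do not depend on $n$. Avoiding countably many null sets, we can also use the same $a$ and $P$ for all $n$.

For every $w\in X$, the matrix $DH_{s+1}(a,w)$ has rank at most $r$. Its first $s$ blocks have the same row space as $DH_s(a)$, which has dimension $r$. So $V(a,w)$ is the graph of a linear map on $V(a)$. Since the rank is constant, this map depends analytically on $w$. By (2), it extends $M$ to all of $X$, independently of $n$. The form $\omega$ remains closed by continuity. Let $\phi$ be a primitive of $\omega$ on $X$.

By Lemma C.3(ii) and continuity, $\ker D\Phi\subset\ker DH_n$ at every point of $X^n$ where $D\Phi$ has rank $r$, for every $n>4d$.

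Now let $k\ge1$ and let $x,x'\in X^k$ satisfy $\Phi(x)=\Phi(x')$. Let $x(t)$, $0\le t\le1$, be the segment between them. Choose a spanning $b$ in the interior of $X^s$. The map $\Phi$ has a smooth local right inverse through $b$. For a large integer $L$, this gives a path $b(t)$ of spanning tuples with $b(0)=b(1)=b$ and
$$\Phi(b(t))=\Phi(b)-\tfrac1L\big(\Phi(x(t))-\Phi(x)\big).$$
Append $L$ copies of $b(t)$ to $x(t)$. The total sum is constant along this path, so $H_{k+sL}$ is constant too. Its two endpoint values are obtained from $H_k(x)$ and $H_k(x')$ by the same injective maps. Hence $H_k(x)=H_k(x')$. Pad $\phi$ to dimension $d$ and apply (B1). ∎

## D Results on Scalar Inputs

### D.1 Construction of the RNN

Fix a prime $q\ge n^4$. The projective plane over $\mathbb F_q$ has $v=q^2+q+1$ points and $v$ lines. Split $[0,1]$ into $v$ equal intervals $I_p$, one for each point $p$. Let $w_p$ be the tent function that equals $1$ at the midpoint of $I_p$ and $0$ outside its interior. Define
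$$f^\star(x)=\min_{\ell}\ \max_{p\notin\ell}\ \max_{i\le n}\ w_p(x_i),$$
where $\ell$ ranges over the lines.

**State space.** For $u\in[0,1]^v$, put $\sigma(u)_\ell=\max_{p\notin\ell}u_p$, and let $S$ be the image of $\sigma$. The map $\sigma$ preserves coordinatewise maxima, so $S$ is closed under them.

Let $p$ and $p'$ be distinct points with the two largest weights $\alpha\ge\beta$. Let $\ell$ be the line through them, and let $\gamma\le\beta$ be the largest weight off $\ell$. Then $\sigma(u)$ equals $\alpha$ on the lines that miss $p$, equals $\gamma$ on $\ell$, and equals $\beta$ on the other lines through $p$. That is,
$$\sigma(u)=(\alpha-\beta)\,a_p+(\beta-\gamma)\,b_\ell+\gamma\,\mathbf 1,$$
where $a_p$ indicates the lines that miss $p$, and $b_\ell$ indicates the lines other than $\ell$. Every choice of $p\in\ell$ and $1\ge\alpha\ge\beta\ge\gamma\ge0$ occurs.

So $S$ is the union of the tetrahedra with vertices $0\le a_p\le b_\ell\le\mathbf 1$. These form a subcomplex of the standard triangulation of the cube by chains of $0/1$ vectors.

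**Embedding.** Assign distinct vectors $\mu=(1,k,k^2,k^3)$, with $k$ an integer, to the points and lines. Any four of them are linearly independent. The map
$$E(\sigma(u))=\big((\alpha-\beta)\mu_p+(\beta-\gamma)\mu_\ell,\ \gamma\big)\in\mathbb R^5$$
is the simplexwise linear extension of its values at the vertices. It is injective, since a linear combination of at most two of the vectors $\mu$ determines its nonzero terms.

**Cell.** With $w(x)=(w_p(x))_p$, let $h_0=0$ and
$$F(h,x)=E\big(\max\{E^{-1}(h),\ \sigma(w(x))\}\big).$$
This map is continuous and piecewise linear on the compact polyhedron $E(S)\times[0,1]$. Extend it to $\mathbb R^6$ by triangulating a surrounding box compatibly, assigning zero to the vertices outside the polyhedron, and using zero outside the box. By (B5), it is a ReLU network.

The state after $t$ steps is $E(\sigma(\max_{i\le t}w(x_i)))$, which is symmetric. Its last coordinate at $t=n$ is $f^\star$.

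### D.2 Lower Bounds

**Lemma D.1.** *Let $\phi:[0,1]\to\mathbb R^N$ be continuous, with $1\le N\le n-3$.*

*(a) There are $x,x'\in[0,1]^n$ with $\Phi(x)=\Phi(x')$ and $|f^\star(x)-f^\star(x')|\ge(4N)^{-N}$.*

*(b) If $9N^2\le n$, there is a compact connected set $\Gamma\subset[0,1]^n$ on which $\Phi$ is constant and $f^\star$ takes both values $0$ and $1$.*

*Proof of Theorem 4.4.* A Deep Set takes the same value at two inputs with the same sum. Its error is therefore at least half the difference of $f^\star$ at those inputs. Apply Lemma D.1. ∎

*Proof of Theorem 4.5.* Approximate $F$ by polynomials, uniformly on a compact neighborhood of $E(S)\times[0,1]$. By induction over the $n$ steps, the resulting states converge uniformly to those of the ReLU RNN. This proves the first claim.

For the second, let $f$ be the output of an invariant analytic RNN with $36d^2\le n$, and suppose its error is less than $\frac12$. Then $f$ is not constant and $n>4d$, so Lemma C.1 applies. Here $m=1$, so $Z$ is countable. Choose a real $\eta$ such that the segment $[0,1]+i\eta$ lies in $\Omega\setminus Z$, and so small that
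$$f_\eta(x)=f(x_1+i\eta,\dots,x_n+i\eta)$$
still satisfies $|f_\eta-f^\star|<\frac12$ on $[0,1]^n$.

Put $\phi(x)=\int_{i\eta}^{x+i\eta}\omega\in\mathbb C^r\cong\mathbb R^{2r}$. By Lemma C.1, $f_\eta$ is locally constant on each level set of $\Phi$. Since $9(2r)^2\le n$, Lemma D.1(b) gives a connected set $\Gamma$ in one level set, and $f_\eta$ is constant on it. This constant is at distance less than $\frac12$ from both $0$ and $1$, which is impossible. ∎

### D.3 Technical Lemmas

Let $\xi_p(t)$ be the point in the left half of $I_p$ where $w_p=t$. Define the curves
$$c_p(t)=\phi(\xi_p(t))-\phi(\xi_p(0)),\qquad 0\le t\le1 .$$
In this subsection, $e_1,\dots,e_N$ are the standard basis vectors.

**Lemma D.2.** *Suppose that $N<n$ and that every curve $c_p$ spans $\mathbb R^N$. There are a line $\ell$, a point $p\notin\ell$ and a linear change of coordinates after which:*

*(i) $\|c_{p'}(t)\|_\infty\le1$ for all $p'\in\ell$ and all $t$.*

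*(ii) Each $e_j$ equals $c_{p_j}(t_j)$ for some $p_j\in\ell$ and some $t_j$.*

*(iii) $|c_p(t)_j|\le\tau_j$ for all $t$ and $j$, where $\sum_j\tau_j\le N^2$.*

*Proof.* For each point $p$, choose an $N\times N$ matrix $B_p$ whose columns lie on $c_p$ and whose absolute determinant is largest. For each line $\ell$, choose $B_\ell$ in the same way from the union of the curves of its points. By Cramer's rule,
$$\|B_p^{-1}c_p(t)\|_\infty\le1,\qquad \|B_\ell^{-1}c_p(t)\|_\infty\le1\quad\text{if } p\in\ell .$$
The matrix
$$T_{p\ell}=\|B_\ell^{-1}B_p\|_F^2=\big\langle B_pB_p^\top,\ (B_\ell B_\ell^\top)^{-1}\big\rangle$$
has rank at most $N^2$, and $T_{p\ell}\le N^2$ whenever $p\in\ell$.

Suppose that $T_{p\ell}>N^2$ whenever $p\notin\ell$. Let $A$ be the incidence matrix and $J$ the all-ones matrix. For small $\epsilon>0$, the matrix $(N^2+\epsilon)J-T$ has the same signs as $A'=A-\frac{q+1}{v}J$. The row and column sums of $A$ are $q+1$, and $AA^\top=qI+J$. Hence $\|A'\|=\sqrt q$. The smallest absolute entry of $A'$ is $(q+1)/v$. By (B4),
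$$N^2+1\ge\frac{q+1}{\sqrt q}>n^2,$$
a contradiction.

So $\|B_\ell^{-1}B_p\|_F\le N$ for some $p\notin\ell$. Replace $\phi$ by $B_\ell^{-1}\phi$, which gives (i) and (ii). For (iii), let $\tau_j$ be the sum of the absolute entries in row $j$ of $B_\ell^{-1}B_p$. The Cauchy–Schwarz inequality gives $\sum_j\tau_j\le N^2$. ∎

*Proof of Lemma D.1.* Both conclusions are preserved under uniform limits of $\phi$. For (a), pass to a convergent subsequence of pairs. For (b), pass to a subsequence of the sets $\Gamma$ that converges in the Hausdorff metric; its limit is connected. By adding small bumps to $\phi$, we may therefore assume that every $c_p$ spans $\mathbb R^N$. Apply Lemma D.2.

We use inputs of the following form. Two elements give weight $1$ to two distinct points of $\ell$. One element sits at $\xi_p(t)$. Some *compensating* elements lie in the intervals $I_{p_j}$, and all remaining elements equal $0$. Every line other than $\ell$ misses a point of weight $1$, and the only point off $\ell$ that can have positive weight is $p$. Hence $f^\star=t$ on every such input.

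For real $y$, with fractional part $\{y\}$, define
$$K_j(y)=\lfloor y\rfloor e_j+c_{p_j}(t_j\{y\}).$$
This is continuous by (ii). For $y\ge0$, it is the change in $\Phi$ when elements move from $\xi_{p_j}(0)$ to $\xi_{p_j}(t_j)$ one after another, with total progress $y$.

**Part (a).** Use one compensating element for each $j$, for a total of $N+3\le n$ elements. Their possible contributions form the compact set
$$D=\Big\{\sum_jK_j(y_j):y\in[0,1]^N\Big\}\subset[-N,N]^N .$$
On $\mathbb R^N$, the map $y\mapsto\sum_jK_j(y_j)$ differs from the identity by a bounded continuous map. It is onto by Brouwer's fixed point theorem. Thus $D+\mathbb Z^N=\mathbb R^N$, and so $\operatorname{vol}(D)\ge1$.

All the translates $D+c_p(t)$ lie in one box of volume $\prod_j2(N+\tau_j)$. By the AM–GM inequality, this volume is at most $\Lambda=(4N)^N$. So two of the $\Lambda+1$ translates with $t=0,1/\Lambda,\dots,1$ intersect. The corresponding inputs have equal sums, and their values of $f^\star$ differ by at least $1/\Lambda$.

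**Part (b).** Put $L_j=N+\lceil\tau_j\rceil$ and use $2L_j$ compensating elements for direction $j$. The total number of elements is at most $4N^2+2N+3\le9N^2\le n$. On the box $C=\prod_j[0,2L_j]$, define
$$G(t,y)=c_p(t)+\sum_j\big(K_j(y_j)-L_je_j\big).$$
The corresponding input depends continuously on $(t,y)$, and its sum $\Phi$ differs from $G(t,y)$ by a constant.

For $i\ne j$, the $j$-th coordinate of $K_i$ has absolute value at most $1$. Therefore
$$G_j\le\tau_j+(N-1)-L_j<0\quad\text{if } y_j=0,$$
$$G_j\ge-\tau_j-(N-1)+L_j>0\quad\text{if } y_j=2L_j .$$
Apply (B3) to the map that sends $(t,y)$ to the coordinatewise projection of $y-G(t,y)$ onto $C$. By these inequalities, its fixed points lie in the interior of $C$, so they are zeros of $G$. We obtain a compact connected set of zeros that meets $t=0$ and $t=1$. Its image in $[0,1]^n$ is the required set $\Gamma$. ∎
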